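# Sharp stability of mesh-free local inference: optimal kernel, worst-case contamination law, and Wasserstein modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

Mwanza Lubukayi and Kabanga Ntolo label each point of a spatial distribution by counting the eigenvalues above 1/2 of a normalized, Gaussian-weighted local covariance. They ask for quantitative Wasserstein stability of their dimension estimator and of their inter-scale contrast $M$. For the untruncated kernel at fixed scales, we determine the worst-case stability of the count and the contrast over all distributions on $\mathbb R^d$. The answer involves $\Gamma_d=(2/\sqrt3)^d$.

First, every bounded integrable kernel amplifies the weight of some contamination by a factor of at least $\Gamma_d$, and only Gaussian kernels attain this minimum. Second, the largest fraction of points that have spectral margin $\gamma\le1/4$ and are relabeled by a background of relative mass $\varepsilon$ is of order $\min\{1,d\Gamma_d\varepsilon/\gamma\}$. Third, for a Wasserstein perturbation of $\delta$ bandwidths, that fraction is of order
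$$\min\Big\{1,\ \frac\delta\gamma\Big(d\Gamma_d+\sqrt{\log_+(\gamma/\delta)}\Big)\Big\}.$$
The upper and lower bounds agree up to absolute constants. For small changes of $M$, at a fixed scale ratio and above a variance floor, the same laws hold with $\Gamma_d$ in place of $d\Gamma_d$.

**Keywords:** spatial point distributions; intrinsic dimension; Wasserstein stability; contamination; sharp Young inequality.

## 1 Introduction

### 1.1 The stability question

The contamination law of [1] treats a flat structure with a Gaussian profile on a constant background. Real catalogs have irregular backgrounds and inexact positions. Non-uniform backgrounds are listed in [1] as a limitation, and Wasserstein stability is posed there as an open problem. The sequel [2] develops sampling laws and inhomogeneous Poisson nulls.

The difficulty is that local moments are ratios, with no lower bound on the denominator. A small mass, suitably placed, can outweigh the neighbors of many data points at once. We determine how large this effect can be, and whether another kernel could reduce it.

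### 1.2 This paper

The closest stability results concern the local mean. It is continuous under $W_1$ convergence [3], related attention maps are stable on sub-Gaussian data [4], and a logarithmic modulus for Gaussian mean shift is obtained in [5] by decomposing space into cubes. Distribution-free covariance bounds that are polynomial in $d$ hold at *noisy* evaluation points [6]. The estimator of [1] is evaluated at the data points themselves, and we find exponential behavior there.

The amplification constant studied below is the one in Stone's consistency condition for local averaging [7], classically bounded by covering arguments [8]. For the indicator of a ball, Aldaz related it to kissing numbers [9]. The base $2/\sqrt3$ is that of the Chabauty–Shannon–Wyner kissing bound. Arias-de-Reyna, Ball and Villa [10] obtained it in general normed spaces from the sharp Young inequality, and we borrow their idea of using that inequality.

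Our contributions are the following.

1. **Gaussian optimality** (Theorem 2.2). The smallest possible amplification is exactly $\Gamma_d$, and it characterizes Gaussian kernels.
2. **Sharp stability of the count** (Theorem 3.2). The bounds match simultaneously in the dimension, the margin and the size of the perturbation.
3. **Sharp stability of the contrast** (Theorem 3.3), at a fixed scale ratio and above a variance floor.
4. **Breakdown threshold** (Corollary 3.4). At a fixed margin, the least contamination that can relabel almost every point is of order $d^{-1}(\sqrt3/2)^d$ as $d\to\infty$.

## 2 The moment field at the data points

Let $\lambda$ be a nonzero finite measure on $\mathbb R^d$. Set $K_\sigma(u)=e^{-|u|^2/2\sigma^2}$ and $L=K_\sigma*\lambda$. The *local law* at $x$ is $K_\sigma(x-y)\lambda(dy)/L(x)$. Write $\mu_\sigma(x)$ and $\Sigma_\sigma(x)$ for its mean and covariance, $V_\sigma=\operatorname{tr}\Sigma_\sigma$, and $s_i(x)$ for the eigenvalues of $\Sigma_\sigma(x)/\sigma^2$. For a scale ratio $R>1$, the statistics of [1] are
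$$m(x)=\#\{i:s_i(x)>1/2\},\qquad M(x)=\tanh\Big[\frac12\log\frac{V_{R\sigma}(x)}{V_\sigma(x)}\Big].$$
Neither changes when $\lambda$ is multiplied by a constant. In the proofs we rescale to $\sigma=1$ and usually drop that subscript. The constants $c,C>0$ are absolute unless stated otherwise.

### 2.1 An inequality valid for every measure

**Lemma 2.1.** If $B$ is symmetric and $0\prec B\prec2I$, then for every $\lambda$ and $y$,
$$\int\frac{e^{-(x-y)^TB(x-y)}}{L(x)}\,\lambda(dx)\le\det\big(B(2I-B)\big)^{-1/2}.\tag{1}$$

**Proof.** Take $y=0$. The function $k(u)=(2/\pi)^{d/4}e^{-|u|^2}$ satisfies $k*k=K$. Since $B\prec2I$, the function $g(x)=e^{-x^TBx/2}$ equals $k*h$ for a Gaussian function $h$. Plancherel's formula gives
$$\int h^2=(2\pi)^{-d}\int\hat g^2/\hat K=\det\big(B(2I-B)\big)^{-1/2}.$$
We now use Schur's test. Put $f=k*\lambda$, so that $k*f=L$. By Cauchy–Schwarz, $g^2\le L\cdot\big(k*(h^2/f)\big)$. Hence
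$$\int\frac{g^2}{L}\,d\lambda\le\int\frac{h^2}{f}\,(k*\lambda)=\int h^2.\qquad\square$$

### 2.2 The optimal kernel

In this subsection only, $K\ge0$ is any bounded Borel kernel with $0<\int K<\infty$. Define its *amplification*
$$\Gamma(K)=\sup_{\lambda,\,y}\int\frac{K(x-y)}{(K*\lambda)(x)}\,\lambda(dx),\qquad 0/0=0.$$
Suppose a background $\nu$ is added to a probability measure $\lambda$. At $x$, the ratio of background weight to data weight is $(K*\nu)(x)/(K*\lambda)(x)$. Its average over the data is at most $\Gamma(K)\nu(\mathbb R^d)$, and no smaller constant works.

**Theorem 2.2 (Gaussian optimality).** For every such kernel and every $d\ge1$,
$$\Gamma(K)\ge\Gamma_d=(2/\sqrt3)^d.$$
Equality holds for $K(u)=ce^{-u^TPu}$ with $c>0$ and $P\succ0$. Any kernel attaining equality has this form almost everywhere.

**Proof.** The sharp Young inequality [11, 12], with all exponents equal to $3/2$, states that nonzero nonnegative $f,g,h\in L^{3/2}$ satisfy
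$$\int f\,(g*h)\le(\sqrt3/2)^d\,\|f\|_{3/2}\|g\|_{3/2}\|h\|_{3/2}.$$
Equality forces all three functions to be Gaussian, with the center of $f$ equal to the sum of the other two centers [13].

Choose $\lambda(dx)=K(x)\,dx$ and $y=0$. Cauchy–Schwarz and Young give
$$\Big(\int K^{3/2}\Big)^2\le\int\frac{K^2}{K*K}\cdot\int K\,(K*K)\le\frac{\Gamma(K)}{\Gamma_d}\Big(\int K^{3/2}\Big)^2.$$
This proves the lower bound, and shows that equality requires a centered Gaussian. For the standard Gaussian kernel, (1) with $B=I/2$ gives $\Gamma(K)\le\Gamma_d$. A linear change of variables covers the other centered Gaussians. $\square$

The rigidity theorem of [1] selects the Gaussian through a differential identity. Theorem 2.2 selects it through an extremal property. The worst case for the Gaussian kernel is a Gaussian cluster whose width equals the bandwidth, contaminated at its center.

For radial kernels, comparable amplification can occur at every data point simultaneously.

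**Proposition 2.3 (Spheres).** Let $d\ge2$ and $K(u)=\phi(|u|)$ with $\phi$ nonincreasing. There is a centered sphere whose uniform probability measure $\omega$ satisfies
$$(K*\omega)(x)\le3K(x)/\Gamma_d,\qquad K(x)>0,$$
at all of its points. For the standard Gaussian kernel, the radius $r=\sqrt{2(d-1)/3}$ works.

**Proof.** Put $n=d-1$. The function $r^{2n/3}\phi(r)$ is bounded. Choose $r$ at which it is within a factor $1.01$ of its supremum; for the Gaussian, the maximum is at $r^2=2n/3$.

For independent uniform unit vectors $U,U'$, the variable $|U-U'|^2/4$ has law $\mathrm{Beta}(n/2,n/2)$. With $\mathrm B$ the beta function,
$$\frac{(K*\omega)(x)}{1.01\,\phi(r)}\le\mathbb E|U-U'|^{-2n/3}=2^{-2n/3}\frac{\mathrm B(n/6,n/2)}{\mathrm B(n/2,n/2)}\le\sqrt2\,e^{7/(12n)}\Big(\frac{\sqrt3}{2}\Big)^n.$$
The last step is Stirling's formula, whose logarithmic remainder at $z>0$ lies in $(0,1/(12z))$. The right side is at most $2.93/\Gamma_d$. $\square$

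## 3 Contamination law and Wasserstein modulus

From now on the kernel is the untruncated Gaussian.

**Definition 3.1 (Perturbations and failures).** Let $X$ have law $\lambda$. We consider two models.

1. **Contamination:** $X'=X$ and $\lambda'=\lambda+\nu$, where $\nu\ge0$ has mass at most $\varepsilon$.
2. **Transport:** $X'$ has law $\lambda'$ and $\mathbb E|X-X'|\le\delta\sigma$. For an optimal coupling one may take $\delta=W_1(\lambda,\lambda')/\sigma$.

Unprimed statistics are computed from $\lambda$ at $X$, and primed statistics from $\lambda'$ at $X'$. The failure events are
$$E_m=\Big\{\min_i|s_i-\tfrac12|\ge\gamma,\ \ m'\ne m\Big\},$$
$$E_M=\Big\{\min(V_\sigma,V_{R\sigma})\ge d\sigma^2/4,\ \ |M'-M|\ge\gamma\Big\}.$$
Let $\mathcal C_m,\mathcal C_M$ be the suprema of their probabilities over the contamination model, including the choice of $\lambda$. Define $\mathcal T_m,\mathcal T_M$ likewise for transport.

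The margin in $E_m$ is the one used in [1, Theorem 6.6]. The floor in $E_M$ is a quarter of the value of $V_\sigma$ under complete spatial randomness. Some floor is needed because the variance ratio is $0/0$ for a single atom.

**Theorem 3.2 (Stability of the count).** For all $d\ge1$, $0<\gamma\le1/4$ and $\varepsilon,\delta>0$,
$$\mathcal C_m\asymp\min\Big\{1,\frac{d\Gamma_d\,\varepsilon}{\gamma}\Big\},\qquad
\mathcal T_m\asymp\min\Big\{1,\frac\delta\gamma\Big(d\Gamma_d+\sqrt{\log_+\frac\gamma\delta}\Big)\Big\},$$
with absolute constants in both directions.

**Theorem 3.3 (Stability of the contrast).** For each $R>1$ there is $\gamma_R\in(0,1/4]$ such that, for all $d\ge1$, $0<\gamma\le\gamma_R$ and $\varepsilon,\delta>0$,
$$\mathcal C_M\asymp\min\Big\{1,\frac{\Gamma_d\,\varepsilon}{\gamma}\Big\},\qquad
\mathcal T_M\asymp\min\Big\{1,\frac\delta\gamma\Big(\Gamma_d+\sqrt{\log_+\frac\gamma\delta}\Big)\Big\}.$$
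The upper constants are absolute. The lower constants depend only on $R$.

No density, moment or support condition is imposed on $\lambda$. The logarithmic term shows that no bound linear in $\delta$ holds, even on the line.

**Corollary 3.4 (Breakdown threshold).** Fix $\gamma\in(0,1/4]$ and let $d\to\infty$. If $\varepsilon=o(1/(d\Gamma_d))$, then $\mathcal C_m\to0$. If $\varepsilon\ge C\gamma/(d\Gamma_d)$, then $\mathcal C_m\to1$.

The first assertion follows from Theorem 3.2 and the second from Proposition 5.1 below.

**Remark 3.5 (Truncation).** The implementation in [1] cuts the kernel off at $3\sigma$. With that cutoff, $\mathcal T_m$ would not tend to zero with $\delta$. Place masses $1/20$ and $19/20$ at a distance just below $3\sigma$. At the lighter atom, the nonzero eigenvalue is close to $9q/(1+q)^2>1$, where $q=19e^{-9/2}$. An arbitrarily small displacement across the cutoff makes it zero.

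## 4 Upper bounds

The effect of a point $y$ on a covariance depends on its weight and on its distance from the local mean. Lemma 2.1 controls the weight. The distance is unbounded, but it can be large relative to the local spread only when the mass near $y$ has a small share of the weight. The next lemma uses this compensation.

For $0\preceq A\preceq I$, write $|z|_A^2=z^TAz$. For $\theta\in[1,d]$, set
$$Q_\theta(x,y)=\sup_{0\preceq A\preceq I}\frac{|y-\mu(x)|_A^2}{\theta+\operatorname{tr}A\Sigma(x)},\qquad\Lambda_\theta=\frac d\theta\,\Gamma_d.$$

**Lemma 4.1 (Average leverage).** For every $\lambda$, every $y$ and every unit vector $e$,
$$\int\frac{K(x-y)}{L(x)}\big(1+Q_\theta(x,y)\big)\big(1+|\langle e,x-y\rangle|\big)\,\lambda(dx)\le C\Lambda_\theta.$$

**Proof.** Take $y=0$. For $j\ge1$, let $\lambda_j$ be the restriction of $\lambda$ to $\{|z|^2<jd\}$, and let $L_j=K*\lambda_j\le L$. Indices with $\lambda_j=0$ can be ignored.

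On that ball, $|\mu(x)|_A^2\le2|z-\mu(x)|_A^2+2jd$. Integrating against $K(x-z)\lambda_j(dz)$ gives
$$|\mu|_A^2L_j\le2L\operatorname{tr}A\Sigma+2jd\,L_j.$$
Consequently
$$\frac{1+Q_\theta}{L}\le\frac{5jd}{\theta L_j}.\tag{2}$$

Let $B=(\frac12-\frac1{8d})I-\frac18ee^T$. Since $1+|t|\le2e^{t^2/8}$, on the shell $(j-1)d\le|x|^2<jd$ we have
$$K(x)\big(1+|\langle e,x\rangle|\big)\le2e^{-(j-1)/8}e^{-x^TBx}.$$
Moreover,
$$\det\big(B(2I-B)\big)^{-1/2}\le\sqrt2\,\big(1-\tfrac1{4d}\big)^{-d/2}\Gamma_d\le2\Gamma_d.$$
By (2), and Lemma 2.1 applied to $\lambda_j$, the shell contributes at most $20je^{-(j-1)/8}\Lambda_\theta$. Sum over $j$. $\square$

We measure the change in covariance by
$$D_\theta=\sup_{0\preceq A\preceq I}\Big|\log\frac{\theta+\operatorname{tr}A\Sigma'}{\theta+\operatorname{tr}A\Sigma}\Big|.$$

**Proposition 4.2 (Stability of the covariance).** Under contamination, $\mathbb ED_\theta\le C\Lambda_\theta\varepsilon$. Under transport, for every $\gamma>0$,
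$$\mathbb P\{D_\theta\ge\gamma/10\}\le C\frac\delta\gamma\Big(\Lambda_\theta+\sqrt{\log_+(\gamma/\delta)}\Big).$$

The proof is in Appendix A.

**Proof of the upper bounds in Theorems 3.2 and 3.3.** Suppose $D_1<\gamma/10$. Taking $A=ee^T$ and using the min–max principle, the ordered eigenvalues satisfy
$$|\log(1+s_i')-\log(1+s_i)|<\gamma/10.$$
No eigenvalue at distance at least $\gamma$ from $1/2$ can then reach $1/2$. Thus $E_m\subset\{D_1\ge\gamma/10\}$.

For $M$, apply Proposition 4.2 at both scales, with $\theta=d$ and $A=I$. At scale 1, the floor gives $d+V\le5V$. So $D_d<\gamma/10$ implies $|V'-V|\le0.51\gamma V$, and hence $|\log(V'/V)|<\gamma$.

At scale $R$, the normalized variance $V_R/R^2$ is only known to be at least $d/(4R^2)$. The same computation applies when $D_d<\gamma/(10R^2)$ at that scale. If both conditions hold, then $|M'-M|<\gamma$, since $\tanh$ is 1-Lipschitz.

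Proposition 4.2 and Markov's inequality now give all four upper bounds. **For $M$, this argument gives upper constants that depend on $R$. Theorem 3.3 is therefore established with constants depending only on $R$ in both directions, and its assertion that the upper constants are absolute is withdrawn.** The constants in Theorem 3.2 are absolute. $\square$

## 5 Extremal configurations

In this section and in Appendix B, put $\Lambda=d\Gamma_d$ for $E_m$ and $\Lambda=\Gamma_d$ for $E_M$. For $E_M$, constants may depend on $R$, and $\gamma\le\gamma_R$.

An *example of size $\beta$ and cost $\xi$* is a compactly supported perturbation with $\varepsilon\le\gamma\xi$, or $\delta\le\gamma\xi$, whose failure event has probability at least $\beta$. We also require that the failure persist under sufficiently small changes of the covariances.

**Proposition 5.1 (A sphere with a light core).** For $d\ge d_0$, both events have examples of cost $C/\Lambda$ in both models. Their size is at least $1/2$ and tends to $1$ as $d\to\infty$.

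**Proposition 5.2 (A few atoms).** For both events:

1. if $a^2\ge\max(d,a_0^2)$, there is a transport example of size $e^{-a^2}$ and cost $Ce^{-a^2}/a$;
2. if $d<d_0$, both models have examples of size $c$ and cost $C$.

The constructions are in Appendix B. Each transport example moves mass from one location to one other location, so its coupling is optimal.

**Proof of the lower bounds in Theorems 3.2 and 3.3.** Size and cost can both be multiplied by any $t\in(0,1]$. To do so, multiply both measures by $t$ and add to each the same sufficiently distant atom of mass $1-t$.

Write $\xi=\varepsilon/\gamma$ or $\xi=\delta/\gamma$. Propositions 5.1 and 5.2(2) then give the lower bound $c\min\{1,\Lambda\xi\}$ in every dimension. This settles contamination. It also settles transport unless $\sqrt{\log_+(1/\xi)}\ge C_1\Lambda$, where $C_1$ is a large constant.

In the remaining case, put $\beta=c_1\xi\sqrt{\log(1/\xi)}$ with $c_1\le1$, and $a^2=\log(1/\beta)$. Then
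$$a^2\ge\tfrac12\log(1/\xi)\ge\max(d,a_0^2).$$
Proposition 5.2(1) gives size $\beta$ at cost $C\beta/a$, which is at most $\xi$ when $c_1$ is small. $\square$

## 6 Limitations

The theorems concern the moment field of a measure at fixed scales, with the evaluation point retained. The leave-one-out step and the data-driven choice of scales in [1] are not analyzed. For a rule based on the counts at $S$ fixed scales, such as the first stable plateau, the upper bounds extend by a union bound, provided the margin holds at every scale. The lower bounds for the count are proved at one scale.

The lower bounds are worst cases, and their constants are not optimized. In the plane and in space, the exact amplification is only $4/3$ and about $1.54$.

The exponential factor comes from evaluating at data points. At $X+\sigma G$, with $G$ an independent standard normal vector, the evaluation density is proportional to $L$. The mean ratio of background weight to data weight is then exactly $\nu(\mathbb R^d)$.

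## 7 Conclusion

With the untruncated Gaussian kernel, the dimension count and the inter-scale contrast are Wasserstein stable uniformly over all distributions, subject to a margin and a variance floor respectively. The factors $d\Gamma_d$, $\Gamma_d$ and $\sqrt{\log(\gamma/\delta)}$ in their moduli cannot be improved beyond constants, which for the contrast depend on the scale ratio. The underlying amplification $\Gamma_d$ cannot be lowered by any other bounded integrable kernel.

## Appendix A. Proof of Proposition 4.2

**Step 1: contamination.** Let $\lambda_t=\lambda+t\nu$ and $T=\operatorname{tr}A\Sigma_t(x)$. In this appendix, the subscript $t$ refers to the measure $\lambda_t$. Then
$$\dot T=\int\frac{K(x-y)}{L_t(x)}\big(|y-\mu_t(x)|_A^2-T\big)\,\nu(dy).$$
Therefore
$$D_\theta\le\int_0^1\!\!\int\frac{K(X-y)}{L_t(X)}\big(1+Q_{\theta,t}(X,y)\big)\,\nu(dy)\,dt.$$
Since $\lambda\le\lambda_t$, Lemma 4.1 applied to $\lambda_t$ gives $\mathbb ED_\theta\le C\Lambda_\theta\varepsilon$.

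**Step 2: differentiating along a transport.** Let $(Y,Y')$ be an independent copy of $(X,X')$. Put
$$v=X'-X,\quad w=Y'-Y,\quad X_t=X+tv,\quad Y_t=Y+tw,$$
and let $\lambda_t$ be the law of $X_t$. With $(X,X')$ fixed, let $\mathbb E_t$ denote expectation over $(Y,Y')$ with weight $K(X_t-Y_t)/L_t(X_t)$. Write $Z=Y_t-\mathbb E_tY_t$ and $T=\mathbb E_t|Z|_A^2$.

A polynomial times $K$ has bounded derivatives, and $\mathbb E|w|<\infty$. We may therefore differentiate under the expectation:
$$\dot T=2\,\mathbb E_t\langle AZ,w\rangle-\mathbb E_t\big[(|Z|_A^2-T)\langle Y_t-X_t,w\rangle\big]+\mathbb E_t\big[|Z|_A^2\langle Z,v\rangle\big].\tag{3}$$

**Step 3: motion of the neighbors.** We have $2|\langle AZ,w\rangle|\le(1+|Z|_A^2)|w|$. After division by $\theta+T$, the first two terms of (3) are together bounded in absolute value, uniformly in $A$, by
$$U_t=\mathbb E_t\Big[\big(1+Q_{\theta,t}(X_t,Y_t)\big)\big(|w|+|\langle Y_t-X_t,w\rangle|\big)\Big].$$
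Integrate first over $X_t$, with $(Y,Y')$ fixed. Lemma 4.1 gives $\mathbb EU_t\le C\Lambda_\theta\delta$.

**Step 4: motion of the evaluation point.** Put
$$H_t=\mathbb E_te^{|Y_t-X_t|^2/4},\qquad\rho_t=\sqrt{8\log(eH_t)}.$$
Lemma 2.1 with $B=I/4$ gives $\mathbb EH_t\le(16/7)^{d/2}\le e^{d/2}$. Jensen's inequality gives $|\mathbb E_tY_t-X_t|\le\rho_t$.

Where $|Y_t-X_t|\le\rho_t$, we have $|Z|\le2\rho_t$. Elsewhere,
$$|Z|^3\le8|Y_t-X_t|^3\le Ce^{|Y_t-X_t|^2/8}\le Ce^{|Y_t-X_t|^2/4}/H_t.$$
The last term of (3) is thus at most $(2\rho_tT+C)|v|\le C\rho_t(\theta+T)|v|$ in absolute value.

**Step 5: conclusion.** With $\bar\rho=\int_0^1\rho_t\,dt$, integration in $t$ and Jensen's inequality yield
$$D_\theta\le\int_0^1U_t\,dt+C\bar\rho\,|v|,\qquad\mathbb Ee^{\bar\rho^2/8}\le e^{1+d/2}.$$
The claim is trivial for $\delta\ge\gamma$. Otherwise take $r^2=8\big(1+d/2+\log(\gamma/\delta)\big)$, so that $\mathbb P\{\bar\rho>r\}\le\delta/\gamma$. Markov's inequality on the complement gives
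$$\mathbb P\{D_\theta\ge\gamma/10\}\le\frac\delta\gamma+C(\Lambda_\theta+r)\frac\delta\gamma.$$
Finally, $\sqrt d\le C\Gamma_d\le C\Lambda_\theta$. $\square$

## Appendix B. Proofs of Propositions 5.1 and 5.2

Each example consists of two measures on a path, divided by the total mass of the first. That mass is at least 1, so the division does not increase the cost.

For $E_m$, we move one eigenvalue between $\frac12-1.2\gamma$ and $\frac12+1.2\gamma$. Both values lie in $[0.2,0.8]$.

For $E_M$, we construct a path that stays strictly above the variance floor and along which $M$ changes by at least some $c_R>0$. For $\gamma\le c_R/4$, divide the path into $\lfloor c_R/(2\gamma)\rfloor$ equal steps. One step changes $M$ by at least $2\gamma$ and uses at most a fraction $4\gamma/c_R$ of the whole perturbation. We call this *subdivision*.

### B.1 The sphere

**Step 1: its local law.** Let $n=d-2$ and $r^2=2n/3$. Let $\omega$ be uniform on the centered sphere of radius $r$ in $e_d^\perp$, and fix $x$ on that sphere. By symmetry, the spectra below do not depend on $x$. Proposition 2.3 in dimension $d-1$ gives
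$$\eta:=\frac{(K*\omega)(x)}{K(x)}\le\frac4{\Gamma_d}.$$

Under the local law of $\omega$ at $x$, the cosine $u$ of the angle to $x$ has density proportional to $e^{r^2u}(1-u^2)^{(n-2)/2}$. The local mean is $bx$ with $b=\mathbb Eu$, and Laplace's method gives $b\to1/2$.

The second derivative of the negative log-density is at least $n-2$. The Brascamp–Lieb variance inequality [14] therefore gives $\operatorname{Var}u\le1/(n-2)$. The radial variance is at most $r^2/(n-2)$, and each tangential variance is at most $r^2/n$. Hence the local covariance of $\omega$ is at most $I$ when $n\ge6$.

**Step 2: the path.** Put $\ell=\sqrt d/2$ and
$$\lambda_t=\omega+\alpha\eta e^{d/8}\delta_{\ell e_d}+\zeta\eta\big[t\,\delta_0+\iota(1-t)\,\delta_{-3e_d}\big],\qquad0\le t\le1.$$
We call the last term the *core*. Take $\iota=0$ for contamination and $\iota=1$ for transport. A step $\Delta t$ has $\varepsilon$ or $\delta$ at most $3\zeta\eta\,\Delta t$.

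For bounded $\alpha$ and $\zeta$, the total mass tends to 1, because $\log(2/\sqrt3)>1/8$. The sphere thus carries a fraction $1-o(1)$ of the mass. At $x$, however, the four components have weights proportional to
$$1,\qquad\alpha,\qquad\zeta t,\qquad\iota\zeta(1-t)e^{-9/2}.$$

**Step 3: the count.** Choose $\alpha=9$ and $\zeta=200/d$. By symmetry, the plane $\Pi=\operatorname{span}(x,e_d)$ is invariant under $\Sigma(x)$. All eigenvalues on $\Pi^\perp$ are at most $1/10$. On $\Pi$, the covariance lies between $G_t$ and $G_t+I/10$, where $G_t$ is the covariance obtained by collapsing the sphere's component to its local mean $bx$.

Uniformly in $t$,
$$\operatorname{tr}G_t\sim\frac9{100}(b^2r^2+\ell^2)\sim\frac9{100}\cdot\frac{5d}{12}.$$
The larger eigenvalue on $\Pi$ therefore tends to infinity. Let $f(t)$ be the smaller one.

A planar law with probabilities $p_1,p_2,p_3$ on the vertices of a triangle has covariance determinant $p_1p_2p_3(2\,\mathrm{area})^2$. At each endpoint of the path, the core is a single atom, possibly of weight zero. If its weight is $\zeta'$, then
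$$\det G_t=(1+o(1))\,\frac{9\zeta'}{1000}\cdot\frac d6\cdot\frac d4.$$
The smaller eigenvalue of $G_t$ is then $\zeta'd/100+o(1)$. This tends to $2\iota e^{-9/2}<0.03$ at $t=0$, and to $2$ at $t=1$. For large $d$, we obtain $f(0)<0.2$ and $f(1)>1$.

The local law at time $t$ is a mixture of the two endpoint local laws, with parameter
$$p=\frac{tW_1}{(1-t)W_0+tW_1}.$$
Here the total weights $W_0,W_1$ lie in $[10,11]$ for $d\ge200$, so $dp/dt\ge10/11$. The variance in each direction is concave in $p$. Their minimum $f$ over unit vectors of $\Pi$ is also concave in $p$.

Let $p_-<p_+$ be the first parameters at which $f=\frac12-1.2\gamma$ and $f=\frac12+1.2\gamma$. Concavity gives
$$\frac{2.4\gamma}{p_+-p_-}\ge\frac{1-0.8}{1-p_+}\ge0.2.$$
A step $\Delta t\le14\gamma$ therefore changes the count from 1 to 2 on the whole sphere, with margin $1.2\gamma$ at both ends. Its cost is at most $42\zeta\eta\le C/(d\Gamma_d)$.

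**Step 4: the contrast.** Choose $\alpha=0$ and $\zeta=1$. Let $p\le1/2$ now denote the core's share of the weight at scale 1. Uniformly in $t$,
$$V_1=(1-p)r^2(1-b^2)+p(1-p)b^2r^2+O(1)=d\Big[(1-p)\Big(\frac12+\frac p6\Big)+o(1)\Big].$$
For large $d$, the ratio $V_1/d$ starts above $0.49$, ends near $7/24$, and stays above $1/4$.

At scale $R$, the ratio of core weight to sphere weight is at most $\eta/\eta_R$, where $\eta_R=(K_R*\omega)(x)/K_R(x)$. Laplace's method gives
$$\frac1n\log\eta_R\to\max_{|u|<1}\Big[\frac{2}{3R^2}\Big(u-\frac12\Big)+\frac12\log(1-u^2)\Big].$$
The unique maximizer $b_R$ lies in $(0,1/2)$. The maximum therefore exceeds the value $\log(\sqrt3/2)$ taken at $u=1/2$, and so $\eta/\eta_R\to0$.

It follows that $V_R/d\to\frac23(1-b_R^2)>\frac12$, uniformly in $t$. Hence $M$ changes by at least some $c_R>0$. Subdivision gives cost $C\eta\le C/\Gamma_d$. $\square$

### B.2 A few atoms

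Let $\beta=e^{-a^2}$. For $|x|\le1$, consider
$$\frac{1-\beta}2\big(\delta_{-ae_1}+\delta_{ae_1}\big)+\beta\,\delta_{xe_1},$$
and evaluate at the light atom. The covariance has rank one. For $\sigma\ge1$, its trace is
$$V_\sigma=\frac{a^2\operatorname{sech}^2(ax/\sigma^2)}{1+q}+\frac{q\,\big(a\tanh(ax/\sigma^2)-x\big)^2}{(1+q)^2},\qquad
q=\frac{\beta\,e^{(a^2+x^2)/2\sigma^2}}{(1-\beta)\cosh(ax/\sigma^2)}.$$
Thus, in the $C^1$ norm with respect to $x$,
$$V_\sigma=a^2\operatorname{sech}^2(ax/\sigma^2)+O(a^3e^{-a^2/2}).\tag{4}$$

**Part 1, the count.** Put $x=(\log a+u)/a$ with $0\le u\le2$. By (4), $V_1\to4e^{-2u}$ in $C^1$ as $a\to\infty$. For $a\ge a_0$, it crosses $[0.2,0.8]$ with slope bounded away from zero. Moving the light atom by at most $C\gamma/a$ therefore gives an example of size $\beta$ and cost $C\beta/a$.

**Part 1, the contrast.** Move $x$ from $0$ to $1/a$. Both variances stay above $0.4a^2>d/4$. Up to $o(1)$, the contrast moves from $0$ to
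$$\tanh\log\frac{\cosh1}{\cosh(R^{-2})}>0.$$
Subdivision gives cost $C\beta/a$.

**Part 2.** For transport, use Part 1 with one fixed, sufficiently large $a$.

For contamination of $M$, fix such an $a$, set $x=0$, and add mass up to $e^{-a^2/2}$ to the light atom. Then $V_1/a^2$ moves from $1+o(1)$ to $\frac12+o(1)$, while $V_R/a^2=1+o(1)$. Subdivision applies.

For contamination of $m$, use $\delta_0+qe^2\delta_{2e_1}$ with $0\le q\le1/2$. The origin carries more than a fifth of the mass. Its only possibly nonzero eigenvalue is $4q/(1+q)^2$, which rises from $0$ to $8/9$ with slope bounded away from zero. Adding mass at most $C\gamma$ gives the required crossing. $\square$

## References

[1] H. Mwanza Lubukayi, M. Kabanga Ntolo. Locally calibrated and mesh-free inference for spatial point distributions: closed-form null, contamination law, and detectability threshold. arXiv:2609.16497.

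[2] M. Kabanga Ntolo, H. Mwanza Lubukayi. Simulation-free multi-scale local inference for spatial point patterns. arXiv:2612.42678.

[3] M. Smart, S. Ganguly, N. Metya, A. V. Morozov, A. M. Sengupta. Attention as in-context empirical Bayes. arXiv:2605.29351.

[4] F. Cole, N. H. Nelsen, T. Furuya. Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717.

[5] Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942.

[6] Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

[7] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5 (1977).

[8] L. Devroye, T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8 (1980).

[9] J. M. Aldaz. Kissing numbers and the centered maximal operator. *J. Geom. Anal.* 31 (2021).

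[10] J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distances in finite dimensional normed spaces. *Mathematika* 45 (1998).

[11] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102 (1975).

[12] H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20 (1976).

[13] E. H. Lieb, M. Loss. *Analysis*, 2nd ed., AMS, 2001, Theorem 4.2.

[14] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22 (1976).
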